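\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title{A Parameterless Nearest Neighbor Index That Is Instance-Optimal
Among Robust Non-Adaptive Projection Schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a nearest neighbor index for $n$ points on the unit sphere that competes, on every dataset and every query distribution, with arbitrary hash families built on Gaussian projections.
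A competitor may compute its $T$ probe addresses by any function of any number of Gaussian projections of the query.
It may design that function for the workload, and it may fill $S$ cells with one point each in any way.
It must probe non-adaptively, and it must be robust to a vanishing amount of noise in the projections.
Robustness is not required if the queries have an independent isotropic component of constant length and dimension at least $\ln^2(nS)$.
Our index is given only $S$ and sample queries with their answers, and it is built in polynomial time.
For all $T\le n$ at once, it reaches the recall of every competitor up to an additive $o(1)$, using a factor $(nS)^{o(1)}$ more cells and probes.
The main step is a comparison theorem: on an arbitrary configuration of queries, no robust filter is more than subpolynomially better than a Gaussian halfspace.
\end{abstract}

\section{Introduction}

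\subsection{Our results}

Aum\"uller, Christiani, Pagh and Vesterli~\cite{ACPV} ask whether an index without tuning parameters can keep up with indexes tuned to the data and the queries.
Their index PUFFINN is measured against the best choice of depth and number of tries in one forest of locality-sensitive hash (LSH) tables.
But a user who tunes an index can also replace the hash family, change the order of probes, and decide which points to keep in which buckets.
The optimality results we know of do not account for this freedom:
\begin{itemize}\setlength\itemsep{0em}
\item Lower bounds against all hash families are proved on a few highly symmetric inputs. They allow another family to be polynomially faster on the input at hand.
\item Guarantees for every input compare an index with other settings of the same family, or with a fixed class of partitions.
\end{itemize}
We prove a guarantee that ranges over inputs and hash families together.
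The competitors are \emph{projection schemes}.
Such a scheme multiplies the query by a Gaussian matrix with any number of rows, applies an arbitrary function to obtain a set of addresses, and reads one point from each address.
The function may depend on the dataset and the query distribution, but not on the matrix.
The table may depend on all three.
Computation is free.
We show the following.
\begin{enumerate}\setlength\itemsep{0em}
\item One index, given a memory budget $S$ and samples from the workload, matches the whole recall--probe curve of every projection scheme with $S$ entries that tolerates noise of relative size $\ln^{-0.01}(nS)$. It loses $o(1)$ in recall and a factor $(nS)^{o(1)}$ in cells and probes (Theorem~\ref{thm:main}).
\item If the queries have an independent isotropic component of constant length and dimension at least $\ln^2(nS)$, the same holds against all projection schemes, with no noise (Theorem~\ref{thm:main}(b)).
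\item If such a noise-tolerant scheme answers each query of a given finite set with constant probability, our index can be filled to answer all of them. This costs a further factor logarithmic in the size of the set (Corollary~\ref{cor:all}).
\item These results rest on a comparison between a halfspace and an arbitrary log-Lipschitz filter in Gaussian space. It holds for every labeled point configuration and needs no symmetry (Theorem~\ref{thm:compare}).
\end{enumerate}
Within this model, therefore, no dataset rewards the design of a new hash family by a polynomial factor.

The model has limits.
It excludes graph traversal, projection directions learned from the data, and hashing that uses individual coordinates, such as MinHash.
Some restriction of this kind is necessary, because an unrestricted address function can simply output the nearest neighbor.
Schemes that scan buckets of varying length, as PUFFINN does, are matched only up to squaring their cost (Corollary~\ref{cor:lists}).
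Our recall guarantee refers to the workload or to the given query set; we have no stopping certificate for other queries.
The overhead is subpolynomial but large, and we make no claim about practical speed.

\subsection{Related work}

\subparagraph*{Optimal hash families}
LSH is due to Indyk and Motwani~\cite{IM}.
O'Donnell, Wu and Zhou~\cite{OWZ} bound the exponent of every data-independent family.
Andoni, Laarhoven, Razenshteyn and Waingarten~\cite{ALRW} give a time--space trade-off and prove it tight for hashing-based structures on a random instance.
Borell's theorem~\cite{Borell} says that halfspaces maximize Gaussian noise stability.
These results concern pairs of points, or independent random points with isotropic query noise.
Our queries may be arranged in any way.

\subparagraph*{Parameterless indexes}
Ahle, Aum\"uller and Pagh~\cite{AAP}, Christiani, Pagh and Thorup~\cite{CPT}, and PUFFINN~\cite{ACPV} adapt to each query within a given LSH family.
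Our benchmark is closer in spirit to the instance optimality of Afshani, Barbay and Chan~\cite{ABC}.
Their competitor knows the input but not its order.
Our competitor's address function knows the input but not its position after projection.

\subparagraph*{Learned indexes}
Cayton and Dasgupta~\cite{CD} and Khanna, Padaki and Waingarten~\cite{KPW} learn an index from sample queries within a chosen class.
Hyv\"onen, J\"a\"asaari and Roos~\cite{HJR} choose the candidates of a cell from the answers to the training queries that reach it, as we do.
Andoni and Beaglehole~\cite{AB} optimize hashing for a dataset by a minimax argument.
Data-dependent bucket contents also appear in~\cite{ARN,PL}.

\subparagraph*{Techniques}
Our addresses come from a random product code, following Becker, Ducas, Gama and Laarhoven~\cite{BDGL}.
The comparison theorem borrows three ideas from spin glass theory: Gaussian interpolation~\cite{GT}, small perturbations that constrain overlaps~\cite{GG}, and concentration obtained from second-order conditions at an optimizer~\cite{Mourrat}.
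To our knowledge, the interpolation between two filters and the resulting inequality are new.

\section{Preliminaries}

\subsection{Problem Definition}

Let $P$ be a dataset of $n\ge2$ points and let $S\ge1$ be an integer memory budget. Throughout,
\[
L=\ln(nS),\qquad \Delta=L^{0.99},\qquad \Lambda=\lceil\exp(L^{0.995})\rceil=(nS)^{o(1)},
\]
and $L$ is sufficiently large.
The losses in our proofs are factors $e^{O(\Delta)}=\Lambda^{o(1)}$.
We work on a real RAM that can sample Gaussians.

\begin{definition}
A \emph{request} is a pair $(q,C)$ of a unit vector $q\in\R^d$ and a set $C\subseteq P$ of acceptable answers.
A \emph{workload} is a distribution $\mu$ on requests.
An index sees only $q$ and outputs candidates.
It \emph{serves} the request if some candidate lies in $C$.
Its \emph{recall} is the probability of this event, over $\mu$ and the randomness of the index.
\end{definition}

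For exact or approximate search, $C$ is the set of exact or approximate nearest neighbors.
If $C$ consists of one uniformly random point among the $k$ nearest neighbors, we obtain the usual expected $k$-NN recall.

For a constant $\alpha\in(0,1)$, call a workload \emph{$\alpha$-smooth} if in some orthonormal basis
$q=(\sqrt{1-\alpha^2}\,q^0,\alpha\xi)$, where $\xi$ is a uniformly random unit vector of dimension at least $L^2$, independent of $(q^0,C)$.
The distribution of $(q^0,C)$ is arbitrary.

\subsection{Projection Schemes}

We write $\gamma$ for the standard Gaussian measure and $\gamma(F)$ for the mean of a function $F$.
All sets and functions are measurable.

\begin{definition}
An \emph{$(S,T)$-projection scheme with noise $\varepsilon\in[0,1]$} consists of the following.
\begin{enumerate}\setlength\itemsep{0em}
\item A dimension $m$ and sets $B_1,B_2,\ldots\subseteq\R^m$, possibly random, with $\sum_i\gamma(B_i)\le T$.
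\item An $m\times d$ matrix $A$ of independent standard Gaussians, independent of the sets.
\item A table that assigns one point of $P$ to each of at most $S$ addresses $i$. It may depend on the sets and on $A$.
\end{enumerate}
On query $q$, the scheme forms $z=\sqrt{1-\varepsilon^2}\,Aq+\varepsilon\xi$ with a fresh standard Gaussian $\xi$.
It outputs the entries at all addresses $i$ with $z\in B_i$.
\end{definition}

The expected number of probes is at most $T$.
The sets and the table may be designed with full knowledge of $P$ and $\mu$.
Since $m$ and the sets are arbitrary, the definition covers hyperplane hashing, cross-polytope hashing with Gaussian matrices, and any lattice or code applied after a Gaussian projection.
It allows any number of tables, with multiprobing, pooling and tensoring.
A bucket of fixed capacity is a group of addresses with the same set.
Appendix~\ref{app:noise} shows that vanishing noise costs hyperplane hashing only a factor $n^{o(1)}$.

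\subsection{Filters}

A \emph{filter} is a function $F\colon\R^m\to[0,1]$ with $\gamma(F)>0$.
We read $F(Aq)$ as the probability that $q$ probes a given cell.
For a distribution $\nu$ on requests and $\theta>0$, put
\[
Z_\nu(F)=\max_{x\in P}\ \E_{(q,C)\sim\nu}\bigl[\one\{x\in C\}F(Aq)\bigr],
\qquad
V_\nu(F,\theta)=\frac{\E_A\,(Z_\nu(F)-\theta)_+}{\gamma(F)} .
\]
Thus $Z_\nu(F)$ is the mass of requests served by the best entry for the cell.
If a cell of memory has price $\theta$, then $V_\nu$ is the profit per probe.
The quantity $(Z_\nu(F)-\theta)_+$ is convex and nondecreasing in the values $F(Aq)$.

The \emph{halfspace filter} $H_t$ has $m=1$ and is the indicator of $[t,\infty)$.
A filter is \emph{regular} if it is smooth with bounded derivatives, is bounded away from zero, and satisfies $|\nabla\ln F|^2\le 2L^{1.02}$.
We write $N_\varepsilon f(z)=\E f(\sqrt{1-\varepsilon^2}\,z+\varepsilon\xi)$ for the Gaussian noise operator.

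\section{Data Structure}

\subsection{Description}

\subparagraph*{Tables}
Let $K=\lceil\sqrt L\,\rceil$ and $\mathcal M=\{2,4,\ldots,2^{\lceil L^{0.9}\rceil}\}$.
A \emph{random table} draws $M$ uniformly from $\mathcal M$, and then independent standard Gaussian vectors $g_{k,i}\in\R^d$ for $k\in[K]$ and $i\in[M]$.
An address is a tuple $a\in[M]^K$. Its vector is
\[
g_a=K^{-1/2}(g_{1,a_1}+\cdots+g_{K,a_K}),
\]
which is standard Gaussian.
A \emph{filling} assigns one point to each of at most $S\Lambda$ addresses.
It is stored in a search tree.

\subparagraph*{Query algorithm}
There is a level for each power of two $T<2n$, consisting of $\Lambda$ random tables.
A query rounds its budget up to a power of two $T$.
In each table of that level it probes the $T\Lambda$ addresses with the largest $g_a\cdot q$, or all addresses if there are fewer.
To list them, it sorts the $K$ lists $(g_{k,i}\cdot q)_i$ and runs a best-first search with a heap.
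After sorting, this takes time polynomial in $L$ per address.
A user who does not want to choose a budget can run the levels in increasing order, at twice the cost.

\begin{algorithm}[t]
\DontPrintSemicolon
Draw $N=S\Lambda^3$ independent sample requests from $\mu$\;
\ForEach{power of two $T<2n$}{
  Mark every sample as unserved\;
  \For{$i\gets1,\ldots,\Lambda$}{
    Draw an empty random table and add it to level $T$\;
    \While{the table has fewer than $S\Lambda$ entries and a new entry can serve an unserved sample}{
      Fill the free address, with the point, that serves the most unserved samples\;
      Mark these samples as served\;
    }
  }
}
\caption{\textsc{build}$(S)$}\label{alg:build}
\end{algorithm}

Algorithm~\ref{alg:build} fills the tables greedily.
It needs to consider only addresses that some sample probes.
Our main result is the following.

\begin{theorem}\label{thm:main}
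For every dataset and workload, Algorithm~\ref{alg:build} runs in time polynomial in $n,S,d$ and stores at most $(S+d)\Lambda^3$ words besides the dataset.
For every $T\in[1,n]$, a query with budget $T$ probes at most $2T\Lambda^2$ cells and takes time at most $dT\Lambda^3$.
Its recall is at least the recall of any $(S,T)$-projection scheme minus $1/L$, provided that
\begin{enumerate}\setlength\itemsep{0em}
\item[(a)] the scheme has noise $\varepsilon\ge L^{-0.01}$, or
\item[(b)] the scheme has noise $0$, the workload is $\alpha$-smooth, and $L$ is large enough in terms of $\alpha$.
\end{enumerate}
\end{theorem}

The resource bounds follow from the description.
For the recall, we extract a single filter from the competitor, replace it by a halfspace, and show that random tables can make use of good halfspaces.

\subsection{Reducing a Scheme to One Filter}

Put $\delta=1/(2S)$.

\begin{lemma}\label{lem:set}
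Suppose that an $(S,T)$-projection scheme with $T\ge1$ and noise $\varepsilon$ has recall at least $\rho$ on a distribution $\nu$.
Then there is a set $B\subseteq\R^m$ with
\[
\E_A\,\bigl(Z_\nu(N_\varepsilon\one_B)-\rho\delta\bigr)_+\ \ge\ \frac{\rho}{8T}\,(\gamma(B)+\delta).
\]
\end{lemma}

\begin{proof}
Let $Z_i=Z_\nu(N_\varepsilon\one_{B_i})$ and let $I$ be the set of filled addresses.
A union bound gives $\E\sum_{i\in I}Z_i\ge\rho$, so $\E\sum_{i\in I}(Z_i-\rho\delta)_+\ge\rho/2$.
Select each address independently with probability $\delta$, and let $B$ be the union of the selected sets.
A given $i\in I$ is the only selected member of $I$ with probability at least $\delta(1-\delta)^{S-1}\ge1/(4S)$.
These events are disjoint, so the left-hand side has expectation at least $\rho/(8S)$ over $B$.
Also $\E[\gamma(B)+\delta]\le T/S$.
Since $B$ is independent of $A$, some outcome of $B$ satisfies the claim.
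\end{proof}

\begin{lemma}\label{lem:regular}
Consider an $(S,T)$-projection scheme with $1\le T\le2n$ and recall $\rho^*$ that satisfies (a) or (b).
There is a set $\mathcal G$ of requests with $\mu(\mathcal G)\ge\rho^*-e^{-\Delta}$ such that every finitely supported distribution $\nu$ on $\mathcal G$ has a regular filter $F$ with
\[
V_\nu\bigl(F,e^{-O(\Delta)}/S\bigr)\ge e^{-O(\Delta)}/T .
\]
The constants are absolute in case (a) and depend only on $\alpha$ in case (b).
\end{lemma}

\begin{proof}
We prove case (a) here and case (b) in Appendix~\ref{app:noise}.
Let $\mathcal G$ be the set of requests that the scheme serves with probability at least $\rho=e^{-\Delta}$.
Then $\rho^*\le\mu(\mathcal G)+\rho$.
Given $\nu$, take $B$ from Lemma~\ref{lem:set} and put $F=\delta+(1-\delta)N_\varepsilon\one_B$.
We have $F\ge N_\varepsilon\one_B$ and $\gamma(F)\le\gamma(B)+\delta$, so $V_\nu(F,\rho\delta)\ge\rho/(8T)$.

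It remains to bound the gradient.
For a standard Gaussian $\xi$ and an event $\mathcal E$ of probability $u$, Jensen's inequality gives $|\E[\xi\one_{\mathcal E}]|\le u\sqrt{2\ln(1/u)}$.
Differentiating the Gaussian density therefore gives $|\nabla F(z)|\le u\sqrt{2\ln(1/u)}/\varepsilon$ with $u=N_\varepsilon\one_B(z)$.
This bound increases with $u$ on $[0,\delta]$, and $F(z)\ge\max\{u,\delta\}$. Hence
\begin{equation}\label{eq:lip}
|\nabla\ln F|^2\le 2\ln(1/\delta)/\varepsilon^2\le 2L/\varepsilon^2 ,
\end{equation}
and $F$ is regular.
\end{proof}

The next theorem is proved in Section~\ref{sec:compare}.

\begin{theorem}[Comparison]\label{thm:compare}
Let $\nu$ be any finitely supported distribution on requests.
Let $F$ be a regular filter with $V_\nu(F,\theta)\ge e^{-2L}$.
Then there is a real number $t\le L^{2/3}$ with
\[
V_\nu\bigl(H_t,\ e^{-O(\Delta)}\theta\bigr)\ \ge\ e^{-O(\Delta)}\,V_\nu(F,\theta).
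\]
The constants are absolute. In particular, they do not depend on $\nu$, $d$ or $m$.
\end{theorem}

\subsection{Filling a Table}

The vectors $g_a$ of a table are correlated.
The following lemma, proved in Appendix~\ref{app:code}, shows that they still hit any set almost as often as independent vectors do.

\begin{lemma}\label{lem:hit}
Fix $M$. Let $f\colon\R^d\to[0,1]$ satisfy $\gamma(f)=e^{-D}$ and $M^Ke^{-D}=\beta\le1/2$.
Given the vectors, mark each address $a$ independently with probability $f(g_a)$.
Then some address is marked with probability at least $\beta\,2^{-K-1}\exp(-2\sqrt{D(K+1)})$.
\end{lemma}

\begin{lemma}\label{lem:round}
Let $T$ be a level and let $U$ be a finite multiset of requests from the set $\mathcal G$ of Lemma~\ref{lem:regular}.
In expectation, the best filling of a random table serves at least $e^{-O(\Delta)}|U|$ of these requests.
\end{lemma}

\begin{proof}
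By Lemma~\ref{lem:regular} and Theorem~\ref{thm:compare}, there is $\beta=e^{-O(\Delta)}\le 1$ such that every distribution $\nu$ on $U$ has a threshold $t\le L^{2/3}$ with $V_\nu(H_t,\beta/S)\ge\beta/T$.

For $M\in\mathcal M$, define $t_M\in[-\infty,\infty)$ by $\gamma(H_{t_M})=\min\{1,2^KT/M^K\}$.
An \emph{$M$-rule} is a map $r\colon\R^d\to P\cup\{\bot\}$.
With $g$ standard Gaussian, let
\[
\operatorname{size}(r)=M^K\Pr[r(g)\ne\bot],\qquad
\operatorname{hit}_{q,C}(r)=M^K\Pr[g\cdot q\ge t_M,\ r(g)\in C].
\]
Given $\nu$ and its threshold $t$, take the least power of two $M$ with $M^K\gamma(H_t)\ge T$.
It lies in $\mathcal M$ because $\ln(T/\gamma(H_t))=O(L^{4/3})$.
By minimality, $t_M\le t$.
Let $r(g)$ be the point attaining $Z_\nu(H_t)$ if this value exceeds $\beta/S$, and let $r(g)=\bot$ otherwise. Then
\[
\E_\nu\operatorname{hit}_{q,C}(r)-(\beta/S)\operatorname{size}(r)\ \ge\ M^K\gamma(H_t)\,V_\nu(H_t,\beta/S)\ \ge\ \beta .
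\]
Such a rule exists for every $\nu$.
By the separating hyperplane theorem in $\R^U$, some finite mixture of rules therefore has
$\operatorname{hit}_{q,C}\ge\beta/2+(\beta/S)\operatorname{size}$ for all requests of $U$ at once.
If its size exceeds $S$, mix it with the empty rule until its size is $S$.
We obtain a mixture of size at most $S$ with $\operatorname{hit}_{q,C}\ge\beta/2$ on all of $U$.

Fill a table with parameter $M$ as follows.
For each address $a$, draw a rule $r$ from the mixture independently.
Store $r(g_a)$ if $r$ is an $M$-rule, and store nothing otherwise.

Fix $(q,C)\in U$.
For some $M$, the $M$-rules contribute at least $\beta/(2|\mathcal M|)$ to $\operatorname{hit}_{q,C}$.
The table has this parameter with probability $1/|\mathcal M|$, and we condition on that event.
Let $f(g)$ be $\one\{g\cdot q\ge t_M\}$ times the probability that an address with vector $g$ receives a point of $C$.
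Scale $f$ down so that $M^K\gamma(f)=\beta/(2|\mathcal M|)$.
Lemma~\ref{lem:hit} applies with $D=O(L^{1.4})$, so that $\sqrt{DK}=O(L^{0.95})$.
Hence, with probability $e^{-O(\Delta)}$, some address with $g_a\cdot q\ge t_M$ holds a point of $C$.

By Markov's inequality, more than $T\Lambda$ addresses satisfy $g_a\cdot q\ge t_M$ with probability at most $2^K/\Lambda$.
More than $S\Lambda$ addresses are filled with probability at most $1/\Lambda$, and in that case we use the empty filling.
Both probabilities are negligible against $e^{-O(\Delta)}$.
So each request of $U$ is served with probability $e^{-O(\Delta)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Round $T$ up to a power of two and consider that level.
The number of newly served samples is a monotone submodular function of the set of entries.
The fillings are the independent sets of a truncated partition matroid.
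So the greedy filling serves at least half as many new samples as the best one~\cite{FNW}.

Let $U_i$ be the multiset of samples in $\mathcal G$ that are unserved before round $i$.
By Lemma~\ref{lem:round}, round $i$ serves at least $e^{-O(\Delta)}\E|U_i|$ new samples in expectation.
At most $N$ samples are served in total, and the $U_i$ decrease.
Hence $\E|U_{\Lambda+1}|\le e^{O(\Delta)}N/\Lambda$.
The expected fraction of served samples is thus at least $\rho^*-e^{-\Delta}-e^{O(\Delta)}/\Lambda$.

The random tables are independent of the samples.
Given the tables, the logarithm of the number of ways to fill the level is $O(S\Lambda^2L^{1.4})$.
By Hoeffding's inequality and a union bound, the fraction of served samples exceeds the true recall by
$O(\sqrt{S\Lambda^2L^{1.4}/N})=O(\sqrt{L^{1.4}/\Lambda})$ in expectation.
The total loss is below $1/L$.
\end{proof}

\subsection{Worst-Case Queries and Long Buckets}

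\begin{corollary}\label{cor:all}
Let $\mathcal Q$ be a finite set of requests and let $T\in[1,n]$.
Suppose that an $(S,T)$-projection scheme with noise at least $L^{-0.01}$ serves each request of $\mathcal Q$ with probability at least $e^{-\Delta}$.
Build the level for $T$ with $\mathcal Q$ in place of the samples, using $\Lambda\lceil\ln(n|\mathcal Q|)\rceil$ tables.
With probability at least $1-1/n$, the level serves every request of $\mathcal Q$.
\end{corollary}

\begin{proof}
Here $\mathcal Q\subseteq\mathcal G$.
By Lemma~\ref{lem:round}, each round multiplies the expected number of unserved requests by at most $1-1/\Lambda$.
\end{proof}

For example, $\mathcal Q$ may range over queries with $O(\log n)$ bits per coordinate in dimension $n^{o(1)}$.
The overhead in space and probes is then still subpolynomial, although construction takes time polynomial in $|\mathcal Q|$.

\begin{corollary}\label{cor:lists}
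Modify a projection scheme so that its addresses hold lists of any length, with $S$ entries in total.
Suppose that a query reads lists from the front, and that it reads at most $T\le\sqrt n$ addresses and at most $T$ entries.
Under (a) or (b), our index with budget $T^2$ reaches its recall up to $1/L$.
\end{corollary}

\begin{proof}
Give each of the first $T$ positions of each list its own address.
The result is an $(S,T^2)$-projection scheme with at least the same recall.
\end{proof}

We do not know whether the square can be removed.

\section{Comparing a Filter with Halfspaces}\label{sec:compare}

This section proves Theorem~\ref{thm:compare}.
We multiply $F$ by a soft slab around a hyperplane $g\cdot q=\lambda$.
We then contract the queries, as seen by $F$, to a single point, and keep $\lambda$ optimal along the way.
At the end only the slab distinguishes between queries.
The rate at which the contraction loses value is bounded by a weighted average of a quantity $-D_\sigma$ defined below.
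Optimality of $\lambda$ forces this same average to be nearly nonpositive.

\subsection{The Interpolation}

Let $\nu$ give weight $\nu_j>0$ to the request $(q_j,C_j)$, and write $V=V_\nu(F,\theta)$. Set
\[
p=\lceil L^{0.02}\rceil,\quad W=L^{1/2},\quad w=L^{-1/8},\quad b=L^{1/4},\quad
\kappa^2=2L^{1.02},\quad \zeta=p/W,\quad \theta_0=w\theta/2 .
\]
We smooth the cutoff at $\theta_0$ by the function
\[
\varphi(y)=y-(p-1)W\ln\bigl(1+(\theta_0e^{-y})^{1/W}\bigr).
\]
It satisfies $1\le\varphi'\le p$, $|\varphi''|\le\zeta$, and
\begin{equation}\label{eq:phi}
2^{-pW}(e^y-\theta_0)_+\ \le\ e^{\varphi(y)}\ \le\ e^y\min\{1,(e^y/\theta_0)^{p-1}\}.
\end{equation}
The slab is $G_\lambda(y)=\exp(-(y-\lambda)^2/(2w^2))$. Its mean is
\begin{equation}\label{eq:slab}
\gamma(G_\lambda)=\frac{w}{\sqrt{1+w^2}}\,e^{-\lambda^2/(2(1+w^2))}\le e^{-(1-w^2)\lambda^2/2}.
\end{equation}

Let $A$, $z_0\in\R^m$ and $g\in\R^d$ be independent and standard Gaussian.
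For $\tau\in[0,1]$ and $\lambda,\eta\in\R$, define
\begin{gather*}
z_j=\sqrt\tau\,Aq_j+\sqrt{1-\tau}\,z_0,\qquad u_j=F(z_j)\,G_\lambda(g\cdot q_j),\qquad
Z(u)=\max_{x\in P}\sum_{j:\,x\in C_j}\nu_ju_j,\\
Y=\frac1p\ln\sum_{x\in P}\ \sum_{j_1,\ldots,j_p:\ x\in C_{j_1}\cap\cdots\cap C_{j_p}}
e^{\eta|q_{j_1}+\cdots+q_{j_p}|^2/2}\prod_{l=1}^p\nu_{j_l}u_{j_l}.
\end{gather*}
The quantity $Y$ is a smooth substitute for $\ln Z(u)$:
\begin{equation}\label{eq:soft}
e^Y\le n^{1/p}e^{p|\eta|/2}Z(u),\qquad\text{and}\qquad e^Y\ge Z(u)\ \text{ if }\eta\ge0.
\end{equation}
Our potential is
\[
\Psi(\tau,\lambda,\eta)=\ln\frac{\E\,e^{\varphi(Y)}}{\gamma(F)}+\frac{(1-2w^2)\lambda^2}{2}+b\lambda-\frac{\eta^2}{2W}.
\]
Each $z_j$ is standard Gaussian, so $\E Z(u)\le\gamma(F)\gamma(G_\lambda)$.
Together with \eqref{eq:phi}--\eqref{eq:soft}, this gives
\begin{equation}\label{eq:coercive}
\Psi\le \frac Lp+\frac{p|\eta|}{2}-\frac{\eta^2}{2W}+b\lambda-\frac{w^2\lambda^2}{2}.
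\end{equation}
Hence $\Psi^*(\tau)=\max_{\lambda,\eta}\Psi(\tau,\lambda,\eta)$ is attained.
The expectation is even in $\lambda$, so every maximizer has $\lambda\ge0$.
Since $0\le\partial_\eta Y\le p/2$, the equation $\partial_\eta\Psi=0$ gives
\begin{equation}\label{eq:eta}
0\le\eta\le p^2W/2 .
\end{equation}

\subparagraph*{States}
Let $\eta\ge0$. A \emph{state} is a pair $\sigma=(x,\xi)\in P\times\R^d$. Put
\[
Z_\sigma=\sum_{j:\,x\in C_j}\nu_ju_j\,e^{\sqrt\eta\,\xi\cdot q_j}.
\]
Then $e^{pY}=\sum_x\int Z_{x,\xi}^p\,d\gamma(\xi)$.
We write $\av{\cdot}$ for the expectation in the following experiment.
\begin{enumerate}\setlength\itemsep{0em}
\item Draw $(A,z_0,g)$ from the Gaussian measure reweighted by $e^{\varphi(Y)}$.
\item Draw states $\sigma,\sigma'$ independently from the measure $e^{-pY}Z_\sigma^p\,d\gamma(\xi)$.
\item Draw $j$ from the distribution $\pi_\sigma$ proportional to the terms of $Z_\sigma$.
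\end{enumerate}
Let $h=\varphi'(Y)\in[1,p]$ and $h'=\varphi''(Y)$. For a request $j$, put
\[
s_j=\nabla\ln F(z_j),\qquad r_j=(\lambda-g\cdot q_j)/w^2 .
\]
Then $|s_j|\le\kappa$, $\partial_\lambda\ln u_j=-r_j$, and $\nabla_g\ln u_j=r_jq_j$.
Let $c_\sigma$, $s_\sigma$, $r_\sigma$ and $y_\sigma$ be the means under $\pi_\sigma$ of $q_j$, $s_j$, $r_j$ and $r_jq_j$, respectively.
A bar denotes the further average over $\sigma$ with $(A,z_0,g)$ fixed.
Let $v_\sigma^2$ be the largest eigenvalue of the covariance matrix of $q_j$ under $\pi_\sigma$.

All derivatives below are the weight of this experiment times a factor of at most polynomial growth in $g$.
This justifies differentiation under the expectation and integration by parts.

\subsection{Concentration at a Maximizer}

Fix $\tau$ and a maximizer $(\lambda,\eta)$. Put
\[
\Gamma=(1-2w^2)\lambda+b\ \ge\ b,\qquad e_j=r_j-\Gamma/h .
\]

\begin{lemma}\label{lem:conc}
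$\av{v_\sigma}=O(pL^{-1/8})$ and $\av{|e_j|}=O(pL^{-1/8})\,\Gamma$.
\end{lemma}

\begin{proof}
For either variable $\lambda$ or $\eta$,
\begin{equation}\label{eq:second}
\partial^2\ln\E\,e^{\varphi(Y)}=\Var(h\,\partial Y)+\av{h\,\partial^2Y+h'(\partial Y)^2},
\end{equation}
where the variance is taken under $\av{\cdot}$.

Consider $\eta$ first.
With $(A,z_0,g)$ fixed, $p\,\partial_\eta^2Y$ is the variance of $\sum_{l<l'}q_{j_l}\cdot q_{j_{l'}}$ when we draw $\sigma$ and then draw $j_1,\ldots,j_p$ independently from $\pi_\sigma$.
Condition on $\sigma$ and center each vector at $c_\sigma$.
The $\binom p2$ products of centered vectors are uncorrelated with each other and with the linear terms.
The variance of each product is the squared Frobenius norm of the covariance matrix, which is at least $v_\sigma^4$.
So $\partial_\eta^2Y\ge\overline{v^4}/2$.
Now $\partial_\eta^2\Psi\le0$ and \eqref{eq:second} give
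\[
\av{v_\sigma^4}/2\le\zeta p^2/4+1/W=O(p^3L^{-1/2}),
\]
which implies the first bound.

For $\lambda$, we have $\partial_\lambda Y=-\bar r$, so $\partial_\lambda\Psi=0$ says that $\av{h\bar r}=\Gamma$. Further,
\[
\partial_\lambda^2Y=\overline{\Var_{\pi_\sigma}(r_j)}+p\Var_\sigma(r_\sigma)-w^{-2}\ \ge\ \Var_{\bar\pi}(r_j)-w^{-2}.
\]
Let $X=\Var(h\bar r)+\av{\Var_{\bar\pi}(r_j)}$.
Since $h\ge1$, we have $\av{\bar r^2}\le\Gamma^2+X$ and $\av{e_j^2}\le X$.
From $\partial_\lambda^2\Psi\le0$ and \eqref{eq:second} we get $X\le p/w^2+\zeta(\Gamma^2+X)$.
As $\zeta\le1/2$ and $\Gamma\ge b$,
\[
\av{e_j^2}/\Gamma^2\le 2p/(wb)^2+2\zeta=O(pL^{-1/4}). \qedhere
\]
\end{proof}

\subsection{The Cost of Contracting the Queries}

Define
\[
k_\sigma=|s_\sigma|^2\le\kappa^2,\qquad
D_\sigma=(p-1)(1-|c_\sigma|^2)-(p-h)(1-c_\sigma\cdot\bar c).
\]

\begin{lemma}\label{lem:tau}
For all $\lambda$ and all $\eta\ge0$, we have $|\partial_\tau\Psi|=O(p^2\kappa^2)$ and
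\[
\partial_\tau\Psi\le-\tfrac12\av{h\,k_\sigma D_\sigma}+O(p^2\kappa^2)\bigl(\av{v_\sigma}+\zeta\bigr).
\]
\end{lemma}

\begin{proof}
The covariance of $z_i$ and $z_j$ is $(\tau\,q_i\cdot q_j+1-\tau)I$.
Its derivative in $\tau$ is $-(1-q_i\cdot q_j)I$, which vanishes for $i=j$.
Direct differentiation gives
\[
e^{-\varphi(Y)}\,u_iu_j\,\frac{\partial^2e^{\varphi(Y)}}{\partial u_i\,\partial u_j}
=h(p-1)\,\overline{\pi_\sigma(i)\pi_\sigma(j)}-\bigl(h(p-h)-h'\bigr)\bar\pi(i)\bar\pi(j).
\]
The derivative of a Gaussian expectation is half the inner product of the derivative of the covariance with the expected Hessian. Therefore
\begin{equation}\label{eq:tau}
\partial_\tau\Psi=-\tfrac12\av{h(p-1)J(\sigma,\sigma)-\bigl(h(p-h)-h'\bigr)J(\sigma,\sigma')},
\end{equation}
where
\[
J(\sigma,\sigma')=\sum_{i,j}\pi_\sigma(i)\pi_{\sigma'}(j)\,(1-q_i\cdot q_j)\,(s_i\cdot s_j).
\]
Since $|J|\le2\kappa^2$, the first claim follows.

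Let $M_\sigma=\sum_j\pi_\sigma(j)s_jq_j^{\top}$, so that
$J(\sigma,\sigma')=s_\sigma\cdot s_{\sigma'}-\operatorname{tr}(M_\sigma^\top M_{\sigma'})$.
We have $\|M_\sigma\|_F\le\kappa$.
Cauchy--Schwarz, applied to each row, gives $\|M_\sigma-s_\sigma c_\sigma^\top\|_F\le\kappa v_\sigma$. Hence
\[
\bigl|J(\sigma,\sigma')-(s_\sigma\cdot s_{\sigma'})(1-c_\sigma\cdot c_{\sigma'})\bigr|\le\kappa^2(v_\sigma+v_{\sigma'}).
\]
Substitute this into \eqref{eq:tau}. The term with $h'$ is $O(\zeta\kappa^2)$.
Because $p-h\ge0$ and $1-c_\sigma\cdot c_{\sigma'}\ge0$, we may bound $s_\sigma\cdot s_{\sigma'}$ from above by $(k_\sigma+k_{\sigma'})/2$.
The symmetry between $\sigma$ and $\sigma'$ gives the second claim.
\end{proof}

We now recover the same average from the slab.

\begin{lemma}\label{lem:stein}
At a maximizer, $\av{h\,k_\sigma D_\sigma}\ge-O(p^4\kappa^2L^{-1/8})$.
\end{lemma}

\begin{proof}
Relative to the Gaussian and counting measures, the joint density of $(A,z_0,g,\sigma)$ is proportional to $e^{\varphi(Y)-pY}Z_\sigma^p$.
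The gradient in $g$ of its logarithm is $p\,y_\sigma-(p-h)\bar y$.
Since every $q_j$ is a unit vector, $\operatorname{div}_g c_\sigma=r_\sigma-c_\sigma\cdot y_\sigma$.
Also $g\cdot c_\sigma=\lambda-w^2r_\sigma$.
Put $f=h^2k_\sigma\in[0,p^2\kappa^2]$.
Gaussian integration by parts in $g$, applied to the vector field $f\,c_\sigma$, yields
\begin{equation}\label{eq:stein}
\av{f\,(\lambda-w^2r_\sigma)}
=\av{f\,\bigl(r_\sigma+(p-1)\,c_\sigma\cdot y_\sigma-(p-h)\,c_\sigma\cdot\bar y\bigr)}+\av{c_\sigma\cdot\nabla_gf}.
\end{equation}

We first bound the last term.
The vectors $s_j$ do not depend on $g$, so
\[
c_\sigma\cdot\nabla_gf=2hh'k_\sigma\,(c_\sigma\cdot\bar y)+2h^2\Cov_{\pi_\sigma}\bigl(s_\sigma\cdot s_j,\ r_j\,(c_\sigma\cdot q_j)\bigr).
\]
Write $r_j=\Gamma/h+e_j$.
Then $\av{|\bar y|}\le\Gamma+\av{|e_j|}$, and the covariance is at most $\kappa^2(\Gamma v_\sigma+2\E_{\pi_\sigma}|e_j|)$ in absolute value. Thus
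\[
|\av{c_\sigma\cdot\nabla_gf}|=O(p^2\kappa^2)\bigl(\Gamma\zeta+\Gamma\av{v_\sigma}+\av{|e_j|}\bigr).
\]

In the other terms of \eqref{eq:stein}, replace every $r_j$ by $\Gamma/h$.
This changes them by $O(p^3\kappa^2)\av{|e_j|}$.
The left-hand side becomes at most $\lambda\av f$.
The factor multiplying $f$ on the right becomes
\[
\frac\Gamma h\bigl(1+(p-1)|c_\sigma|^2-(p-h)\,c_\sigma\cdot\bar c\bigr)=\frac\Gamma h\,(h-D_\sigma).
\]
Consequently
\[
\Gamma\av{h\,k_\sigma D_\sigma}\ge(\Gamma-\lambda)\av f-O(p^3\kappa^2)\bigl(\Gamma\zeta+\Gamma\av{v_\sigma}+\av{|e_j|}\bigr).
\]
Finally, $\Gamma-\lambda\ge-2w^2\lambda\ge-4w^2\Gamma$.
Divide by $\Gamma$ and apply Lemma~\ref{lem:conc}.
\end{proof}

By \eqref{eq:eta} and the first claim of Lemma~\ref{lem:tau}, $\Psi^*$ is Lipschitz.
Wherever it is differentiable in $(0,1)$, its derivative equals $\partial_\tau\Psi$ at a maximizer.
Lemmas~\ref{lem:conc}--\ref{lem:stein} bound this derivative from above by $O(p^4\kappa^2L^{-1/8})=O(L^{0.975})$. Hence
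\begin{equation}\label{eq:mono}
\Psi^*(0)\ge\Psi^*(1)-O(\Delta).
\end{equation}

\subsection{The Endpoints}

\begin{proof}[Proof of Theorem~\ref{thm:compare}]
At $\tau=1$, take $\lambda=\eta=0$.
By \eqref{eq:slab}, $\gamma(G_0)\ge w/2$.
Jensen's inequality in $g$ gives
$\E_g(Z(u)-\theta_0)_+\ge(w/2)(Z_\nu(F)-\theta)_+$.
With \eqref{eq:phi} and \eqref{eq:soft}, we obtain $\Psi^*(1)\ge\ln V-O(pW)$.
By \eqref{eq:mono},
\begin{equation}\label{eq:start}
\Psi^*(0)\ge\ln V-O(\Delta)\ge-3L .
\end{equation}

Let $(\lambda,\eta)$ be a maximizer at $\tau=0$.
By \eqref{eq:coercive} and \eqref{eq:start}, $0\le\lambda=O(L^{5/8})$, so $b\lambda=O(\Delta)$.
At $\tau=0$ we have $Z(u)=F(z_0)Z_G$, where $Z_G=Z_\nu(G_\lambda)$ depends only on $g$.
By \eqref{eq:soft} and \eqref{eq:eta},
\[
e^Y\le\Lambda_1F(z_0)Z_G,\qquad\text{where }\Lambda_1=n^{1/p}e^{p^3W/4}=e^{O(\Delta)}.
\]
Put $\theta_1=\theta_0e^{-5L/(p-1)}/(2\Lambda_1)=e^{-O(\Delta)}\theta$.
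If $Z_G\le2\theta_1$, the minimum in \eqref{eq:phi} is at most $e^{-5L}$.
Otherwise $Z_G\le2(Z_G-\theta_1)_+$. In both cases
\[
e^{\varphi(Y)}\le\Lambda_1F(z_0)\bigl(2(Z_G-\theta_1)_++e^{-5L}Z_G\bigr).
\]
Take expectations and use $\E Z_G\le\gamma(G_\lambda)$ and \eqref{eq:slab}. This gives
\[
e^{\Psi^*(0)}\le e^{O(\Delta)}\,e^{(1-2w^2)\lambda^2/2}\,\E(Z_G-\theta_1)_++e^{-4L}.
\]
By \eqref{eq:start},
\[
\E(Z_G-\theta_1)_+\ge e^{-O(\Delta)}\,V\,e^{-(1-2w^2)\lambda^2/2}.
\]

Let $G^+(y)=G_\lambda(\min\{y,\lambda\})$.
Then $G^+\ge G_\lambda$ and
$\gamma(G^+)\le\gamma(G_\lambda)+e^{-\lambda^2/2}\le2e^{-(1-2w^2)\lambda^2/2}$.
Hence $V_\nu(G^+,\theta_1)\ge e^{-O(\Delta)}V$.
The function $G^+$ is a mixture of the halfspace filters $H_t$ with $t\le\lambda$.
The numerator of $V_\nu$ is convex in the filter and the denominator is linear.
So some $t\le\lambda\le L^{2/3}$ has $V_\nu(H_t,\theta_1)\ge V_\nu(G^+,\theta_1)$.
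\end{proof}

\appendix

\section{Random Product Codes}\label{app:code}

\begin{proof}[Proof of Lemma~\ref{lem:hit}]
Fix an address $a$.
For $J\subseteq[K]$, let $f_J$ be the conditional expectation of $f(g_a)$ given the vectors $g_{k,a_k}$ with $k\in J$, and let $s=|J|/K$.
Gaussian hypercontractivity~\cite{Nelson} states that $\|f_J\|_r\le\|f\|_{r'}$ for $r>1$ and $r'=1+s(r-1)$.
As $0\le f\le1$, we have $\|f\|_{r'}\le e^{-D/r'}$.

Put $u=2\sqrt{D(K+1)}$ and $r=1+u/(2D)$.
Using $r-r/r'\le rs(r-1)$, we get
\[
\E\bigl[f(g_a)\one\{f_J>e^{u-(1-s)D}\}\bigr]
\le\frac{\E f_J^r}{e^{(r-1)(u-(1-s)D)}}
\le e^{-D}\,e^{D(r-1)^2-(r-1)u}=e^{-D}e^{-(K+1)}.
\]
Call $a$ \emph{typical} if $f_J\le e^{u-(1-|J|/K)D}$ for every $J$.
Let $X$ count the typical marked addresses.
A union bound over $J$ gives $\E X\ge\beta/2$.

Condition on the vectors of a typical address $a$ and on its being marked.
For $J\ne[K]$, at most $M^{K-|J|}$ addresses agree with $a$ exactly on $J$, and each is marked with probability $f_J$.
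The expected number of marked addresses among them is at most $e^u\beta^{1-|J|/K}\le e^u$.
So $\E X^2\le2^Ke^u\,\E X$, and
$\Pr[X>0]\ge(\E X)^2/\E X^2\ge\beta\,2^{-K-1}e^{-u}$.
\end{proof}

\section{Schemes without Noise}\label{app:noise}

\subsection{Smooth Workloads}

We use the Gaussian H\"older inequality of Chen, Dafnis and Paouris~\cite{CDP}.
Let $X_1,\ldots,X_k$ be jointly Gaussian standard vectors in $\R^m$ with covariance $\Sigma\otimes I_m$, where $\Sigma\preceq rI$.
Then $\E\prod_if_i(X_i)\le\prod_i\|f_i\|_r$ for all nonnegative functions $f_i$.

\begin{proof}[Proof of Lemma~\ref{lem:regular}, case (b)]
Let $\mathcal G$ consist of the requests whose part $(q^0,C)$ is served with probability at least $\rho=e^{-\Delta}$ when $\xi$ is drawn uniformly.
Then $\rho^*\le\mu(\mathcal G)+\rho$.
Let $\nu$ be finitely supported on $\mathcal G$, and let $\nu^0$ be its distribution of $(q^0,C)$.
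Let $\nu'$ be obtained from $\nu$ by redrawing $\xi$ uniformly.
Lemma~\ref{lem:set}, applied to $\nu'$, gives a set $B$ with
\begin{equation}\label{eq:B}
\E\,(Z_{\nu'}(\one_B)-\rho\delta)_+\ge\frac{\rho}{8T}(\gamma(B)+\delta)\ge e^{-2L}.
\end{equation}
Split $A=(A_0,A_1)$ according to the two blocks of coordinates.
The quantities $Z_{\nu^0}$ below are formed with $A_0$.

\subparagraph*{Replacing the isotropic component by Gaussian noise}
Fix $A_0$ and $x\in P$.
Let $X_x$ be the $\nu'$-probability that $x\in C$ and $Aq\in B$, and let $\bar X_x=\E_{A_1}X_x$.
Then $\max_xX_x=Z_{\nu'}(\one_B)$ and $\max_x\bar X_x=Z_{\nu^0}(N_\alpha\one_B)$.

Let $k=\lceil L^{0.1}\rceil$ and expand $X_x^k$ using $k$ independent requests.
Their vectors $\xi_i$ have pairwise inner products at most $k^{-2}$ in absolute value, except with probability
$k^2e^{-L^2/(2k^4)}\le e^{-10kL}$.
Outside this event their Gram matrix is at most $(1+1/k)I$.
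The H\"older inequality for the vectors $A_1\xi_i$, followed by Jensen's inequality, gives
\[
(\E_{A_1}X_x^k)^{1/k}\le\bar X_x^{\,k/(k+1)}+e^{-10L}\le e^{10L/k}\bar X_x+2e^{-5L}.
\]
The last step distinguishes whether $\bar X_x\ge e^{-10L}$.
By Markov's inequality and a union bound over $x$, with probability at least $1-e^{-9L}$,
\begin{equation}\label{eq:fresh}
Z_{\nu'}(\one_B)\le e^{20L/k}Z_{\nu^0}(N_\alpha\one_B)+e^{-4L}.
\end{equation}

\subparagraph*{Adding a little more noise}
Let $\varepsilon=L^{-0.01}$ and $F=\delta+(1-\delta)N_\varepsilon\one_B$, which is regular by \eqref{eq:lip}.
Let $f=\ln(\delta+(1-\delta)N_\alpha\one_B)$.
Again by \eqref{eq:lip}, $|\nabla f|^2\le2L/\alpha^2$.

We use the rotation argument of Maurey and Pisier.
For independent standard Gaussians $z,z'$, put $z_\phi=z\cos\phi+z'\sin\phi$, and let $\phi_0=\arcsin\varepsilon\le2\varepsilon$. Then
\[
f(z_{\phi_0})-f(z)=\int_0^{\phi_0}\nabla f(z_\phi)\cdot\dot z_\phi\,d\phi ,
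\]
where $\dot z_\phi$ is standard Gaussian and independent of $z_\phi$.
By Jensen's inequality, this difference is subgaussian with variance proxy $8\varepsilon^2L/\alpha^2$.
So is its conditional mean $N_\varepsilon f(z)-f(z)$.
Since $\varepsilon L=\Delta$, outside a set of $z$ of measure $e^{-10L}$ we have
\[
N_\alpha\one_B(z)\le e^{f(z)}\le e^{13\Delta/\alpha}e^{N_\varepsilon f(z)}\le e^{13\Delta/\alpha}N_\varepsilon(e^f)(z)=e^{13\Delta/\alpha}N_\alpha F(z).
\]
The last equality holds because noise operators commute.

Each $A_0q^0$ is standard Gaussian.
Combining the last bound with \eqref{eq:fresh} therefore gives
$Z_{\nu'}(\one_B)\le e^{O(\Delta)}Z_{\nu^0}(N_\alpha F)+X$, where $X\ge0$ and $\E X\le e^{-3L}$.
By \eqref{eq:B}, there is $\theta=e^{-O(\Delta)}/S$ with
\[
\E\,(Z_{\nu^0}(N_\alpha F)-\theta)_+\ge e^{-O(\Delta)}\gamma(F)/T .
\]
Every request in the support of $\nu$ satisfies $\E_{A_1}F(Aq)=N_\alpha F(A_0q^0)$.
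By Jensen's inequality, the left-hand side is at most $\E(Z_\nu(F)-\theta)_+$.
\end{proof}

\subsection{Hyperplane Hashing}

Let $S$ be polynomial in $n$ and let $\varepsilon=L^{-0.01}$.
Consider a scheme without noise that uses polynomially many groups of $O(\log n)$ rows of $A$.
Suppose that membership in each $B_i$ depends only on the signs within one group.

Given $z=Aq$, noise $\varepsilon$ leaves all signs of a group unchanged with probability
\[
X=\prod_j\Phi\bigl(|z_j|\sqrt{1-\varepsilon^2}/\varepsilon\bigr),
\]
where $j$ ranges over the group and $\Phi$ is the normal distribution function.
For each fixed $u>0$, we have $\E X^{-u}\le(1+O_u(\varepsilon))^{O(\log n)}=n^{o(1)}$.
By Markov's inequality, with probability $1-1/n$ all groups have $X\ge n^{-o(1)}$.
A request served with probability $\pi$ without noise is thus served with probability at least $(\pi-1/n)\,n^{-o(1)}$ with noise.
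So $n^{o(1)}$ independent copies of the noisy scheme recover the original recall up to $o(1)$ on every workload, and Theorem~\ref{thm:main}(a) applies to these copies whenever they make at most $n$ probes in total.

\end{document}
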